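# The price of sharing slack variables on decision diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Kurokawa et al. compress the $1$-norm regularized soft margin optimization by representing each class of the sample as a non-deterministic ZDD (NZDD) and moving the slack variables from the instances to the edges. We determine, up to absolute constant factors, how much soft margin this costs in the worst case. Fix the soft margin parameter $\nu\le 1/32$ and an exponent $\delta\le 1/4$. Suppose that each class has $M\to\infty$ instances, has an NZDD with $M^{o(1)}$ edges, and is compressed without knowledge of the other class. Then the least worst-case loss attainable with $M^{1-\delta}$ edges is
$$\Theta\Bigl(\min\Bigl\{1,\ \delta^{3/2}\sqrt{\ln(1/\nu)}+\delta^2/\sqrt{\nu}\Bigr\}\Bigr).$$
For fixed $\nu$, a small loss $\varepsilon$ therefore takes $M^{1-\Theta(\varepsilon^{2/3})}$ edges. The lower bound holds against all NZDDs, with no assumption on depth or variable order, for a class that can be represented with $O(\log M)$ edges. The upper bound comes from an inequality on sums of independent random variables in which one pair is made comonotone.

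## 1 Introduction

Optimization over compressed data is useful when the compressed problem is both small and faithful to the original. Kurokawa et al. [1] achieve both for linear constraints that have a small NZDD: they replace the constraints by an equivalent system with one inequality per edge.

Their main application, the soft margin optimization, needs a further idea, because every instance has its own slack variable. They put a slack variable on each edge and let the slack of an instance be the sum along its path. We call the result the *edge-slack formulation*. It is a restriction of the original problem, and its size is governed by the diagram. Its accuracy is examined in [1] by experiments.

A class has many NZDDs. The largest gives every instance a private edge and loses nothing, while smaller ones force instances to share slack. One might hope that a moderately larger or better designed diagram makes the loss negligible.

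In this paper, we show that this hope fails in the worst case, and we find the trade-off between size and loss. It is given by
$$\Lambda(\delta,\nu)=\min\Bigl\{1,\ \delta^{3/2}\sqrt{\ln(1/\nu)}+\frac{\delta^2}{\sqrt\nu}\Bigr\}.$$
Table 1 summarizes the results.

**Table 1.** Loss of the edge-slack formulation for fixed $\nu\le1/32$ and $\delta\le1/4$, as the class size $M$ grows.

| | classes | diagrams | loss |
|---|---|---|---|
| Kurokawa et al. [1] | any | any | no bound given |
| Theorem 1 | some with $O(\log M)$-edge NZDDs | all with at most $M^{1-\delta}$ edges | $\Omega(\Lambda)$ |
| Theorem 2 | all with $M^{o(1)}$-edge NZDDs | some with at most $M^{1-\delta}$ edges | $O(\Lambda)$ |

The loss can be measured in two ways, and the bounds hold for both. The first is the largest error in the objective over all classifiers. Here the diagrams may depend on the whole sample. The second is the drop in the optimal value. Here we assume that each class is compressed without looking at the other. Some such assumption is needed, since a diagram tailored to an optimal classifier can be small and accurate (Remark 1).

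The first term of $\Lambda$ gives the exponent $2/3$ in the abstract. The second shows that small values of $\nu$ are especially fragile. Once $\delta$ exceeds a constant times $\nu^{1/4}$, the identically zero function can be optimal for the edge-slack formulation although the true soft margin is at least $1/10$.

## 2 Related work

NZDDs were introduced by Fujita et al. [2] to run boosting on compressed samples. The soft margin problem is the one solved by LPBoost [3] and its successors [4, 5]. The closest work to ours is [1], which defines the edge-slack formulation and observes that its solutions are feasible for the original problem. We know of no earlier quantitative bound on the gap.

Splitting a diagram into combinatorial rectangles is the usual route to lower bounds on its size (e.g., [6, 7]). Such bounds, like those for flow-based extended formulations [8], show that a set has no small representation. Our sets have very small representations, and we show that every small one is inaccurate. For this we need disjoint rectangles with two large sides in a diagram of arbitrary depth, which Lemma 1 provides. Our lower bound concerns edge slacks. It does not apply to other approximations, such as subsampling.

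Up to sign, the soft margin is a conditional value-at-risk [9]. Meilijson and Nádas [10] showed that the best bound on the hinge of a sum by a sum of hinges is the value under the comonotone coupling; see also [11]. We use their observation in Section 6. Agrawal et al. [12] compare independent variables with worst-case couplings of all of them, and show that the ratio can be exponential for supermodular costs. Lemma 5 instead bounds the additive effect of coupling a single pair, summed over pairs, in terms of the tail probability.

## 3 Preliminaries

We identify a vector in $\{0,1\}^n$ with its support, and write $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (NZDD [2]).** An NZDD for a set $S\subseteq\{0,1\}^n$ is an acyclic directed multigraph with one root and one leaf, whose edges are labeled by subsets of $[n]$. The labels along any root–leaf path are disjoint, and taking their union is a bijection from the root–leaf paths onto $S$.

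We write $|G|$ for the number of edges of $G$. Let $\mathrm{pre}(v)$ count the paths from the root to $v$, and $\mathrm{suf}(v)$ those from $v$ to the leaf. An edge $e=(u,v)$ lies on $m_e=\mathrm{pre}(u)\,\mathrm{suf}(v)$ root–leaf paths.

A sample consists of a positive class $S^+$ and a negative class $S^-$, with $m$ labeled instances $(x_i,y_i)$ in total. As in [1], a classifier is a nonnegative vector $w=(w_0,\dots,w_n)$ with sum $1$, where $w_0$ is the bias. Its margins are $\mu_i=y_i(\sum_{j\ge1}w_jx_{ij}-w_0)$. For $\nu\in(0,1]$, its soft margin is
$$F(w)=\max_\rho\Bigl\{\rho-\frac1{\nu m}\sum_i(\rho-\mu_i)_+\Bigr\}.$$
Let $G=(G^+,G^-)$ be NZDDs for the two classes, and let $P_i$ be the path of instance $i$. The edge-slack objective is
$$F_G(w)=\max_{\rho,\ \beta\ge0}\Bigl\{\rho-\frac1{\nu m}\sum_e m_e\beta_e\ :\ \mu_i+\sum_{e\in P_i}\beta_e\ge\rho\ \text{ for all } i\Bigr\}.\tag{1}$$
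In [1], the diagrams carry an extra label for the bias and are joined under a new root by two edges. This does not affect (1), since the slack on either new edge can be moved to the edges that follow it.

We have $-1\le F_G\le F\le1$. Put $\mathrm{OPT}=\max_wF(w)$ and $\mathrm{OPT}_G=\max_wF_G(w)$.

## 4 Rectangles in small NZDDs

A *rectangle* at a node $v$ is a set $A\times B$ of root–leaf paths, where $A$ is a set of paths from the root to $v$ and $B$ is a set of paths from $v$ to the leaf. We view it as a matrix with rows $A$ and columns $B$.

**Lemma 1.** Let $K>2$. An NZDD with $M$ root–leaf paths and at most $M/K$ edges has pairwise disjoint rectangles that together contain at least $M/8$ paths and all satisfy $|A|,|B|\ge\sqrt{K/32}$.

*Proof.* Put $t=\sqrt{K/2}$, and call $v$ *good* if $\mathrm{pre}(v),\mathrm{suf}(v)\ge t$. At most $M/2$ paths use an edge with $m_e<t^2$. On any other path, let $v$ be the first node with $\mathrm{pre}(v)\ge t$ and let $u$ be its predecessor. Then $\mathrm{suf}(v)\ge t^2/\mathrm{pre}(u)>t$, so $v$ is good. Thus a uniformly random path contains a good node with some probability $g\ge1/2$.

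For a good node $v$, let $\pi_v$ be the probability that the path visits $v$. Let $\lambda_v$ be the fraction of paths from $v$ to the leaf that meet no further good node. Classifying paths by their last good node gives $\sum_v\pi_v\lambda_v=g$.

Mark each good node $v$ independently with probability $\lambda_v$. Condition on the event that the random path visits $v$ and no earlier node on it is marked. The part after $v$ is still uniform. So the events "$v$ is marked" and "$v$ is the last good node" both have conditional probability $\lambda_v$. Summing over $v$, we get
$$\Pr[\text{the path has a good node but no marked node}]\le\Pr[\text{the path has a marked node}].$$
Hence the right-hand side is at least $g/2$.

The paths whose first marked node is $v$ form a rectangle $A_v\times B_v$ with $|B_v|=\mathrm{suf}(v)$, and these rectangles are disjoint. Discard those with $|A_v|<\mathrm{pre}(v)/4$. The expected fraction of paths discarded is at most $\sum_v\lambda_v\pi_v/4=g/4$. So some marking retains a fraction at least $g/4\ge1/8$, in rectangles whose sides are at least $t/4$. ∎

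## 5 Lower bound for the edge-slack formulation

**Theorem 1.** Fix $0<\delta<1$ and $0<\nu\le1/32$. For infinitely many $M$, there is a positive class $S^+$ of $M$ instances with the following properties. Call an NZDD for $S^+$ *small* if it has at most $M^{1-\delta}$ edges.

- **(a)** There is a negative class such that, for every small $G^+$ and every $G^-$, some classifier satisfies $F(w)-F_G(w)\ge c\Lambda(\delta,\nu)$.
- **(b)** For every small $G^+$ there is a negative class such that, for every $G^-$, we have $\mathrm{OPT}-\mathrm{OPT}_G\ge c\Lambda(\delta,\nu)$.
- **(c)** If $\delta\ge C\nu^{1/4}$, the class in (b) can be chosen so that $\mathrm{OPT}\ge1/10$ and $\mathrm{OPT}_G=0$. The latter is attained by a classifier whose margins are all zero.

The negative classes have between $M$ and $17M$ instances. All classes have $O_{\delta,\nu}(\log M)$ features and NZDDs with $O_{\delta,\nu}(\log M)$ edges.

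The idea is that, on a rectangle, the slack of an instance is a row term plus a column term. Suppose that an instance needs slack only when two features both fail, each with probability $p$. If one feature is read in the rows and the other in the columns, then covering this corner of measure $p^2$ costs about $p$. Two random features are separated in this way with probability of order $\delta^2$. Taking $p\approx\sqrt\nu$ gives the term $\delta^2/\sqrt\nu$. The other term comes from about $1/\delta$ unbiased features.

### 5.1 The sample and dual certificates

Let $Q$ be a power of two with $Q^{\delta/12}\ge20000/(\nu\delta^2)$. Let $d$ be sufficiently large in terms of $\delta,\nu,Q$, and put $M=Q^d$.

The positive instances are indexed by words $\omega\in\Omega=[Q]^d$. For each block $i\in[d]$ and each $T\subseteq[Q]$ there is a *block feature* $(i,T)$. It equals $0$ if $\omega_i\in T$, in which case we say that it *fails*, and equals $1$ otherwise. There are also $\lceil\log_2(17M)\rceil$ dummy features, which vanish on $S^+$. A chain of $d$ bundles of $Q$ parallel edges is an NZDD for $S^+$.

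For a set $J$ of block features and an integer $M^-\in[M,17M]$, the class $S_J^-$ has $M^-$ instances. They are $0$ on $J$ and $1$ on all other block features, and their dummy features spell $0,\dots,M^--1$ in binary. Comparing with $M^-$ bit by bit gives an NZDD with $O(\log M)$ edges.

Fix a small $G^+$ and the rectangles given by Lemma 1 with $K=M^\delta$. For large $d$,
$$|A|,|B|\ge Q^{\delta d/3}.\tag{2}$$
Each positive instance contains exactly one of the features $(i,[Q]\setminus\{q\})$, $q\in[Q]$, and this feature identifies $\omega_i$. In a rectangle, it must therefore occur on every prefix or on every suffix. Since distinct paths give distinct instances, we may regard each rectangle as a product of sets
$$A\subseteq[Q]^I,\qquad B\subseteq[Q]^{[d]\setminus I},$$
where $I\subseteq[d]$ depends on the rectangle.

In this section, $\mathbb E$ is the average over $\Omega$. Let $z_j$ indicate that $j\in J$ fails, and put $Z=\sum_{j\in J}z_j$ and $\kappa=M/(\nu m)$, where $m=M+M^-$. A function $\psi:\Omega\to[0,\infty)$ is a *certificate of value $V$* if

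1. $\psi\le1$ outside the rectangles, and $\psi$ has average at most $1$ on every row and every column of every rectangle;
2. $\kappa\,\mathbb E[\psi(1-z_j)]=1-2\kappa\,\mathbb E\psi=V$ for all $j\in J$.

**Lemma 2.** Suppose that there is a certificate of value $V$ and that the $M^-$ negative instances vanish on $J$. Then, for every $G^-$, we have $F_G(w)\le V$ for all $w$ supported on $J\cup\{0\}$. If the negative class is $S^-_J$, then $\mathrm{OPT}_G\le V$.

*Proof.* Put $D=\kappa\mathbb E\psi$. Condition 2 gives $V\ge0$ and hence $D\le1/2$. Give the positive instance $\omega$ weight $\psi(\omega)/(\nu m)$, and give each negative instance weight $(1-D)/M^-\le1/(\nu m)$. The weights sum to $1$.

The paths of a rectangle that use a given edge form a union of rows or a union of columns. By condition 1, every edge $e$ therefore carries weight at most $m_e/(\nu m)$. Averaging the constraints of (1) shows that $F_G(w)$ is at most the weighted mean margin.

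This mean is linear in $w$, and the coefficient of $w_0$ and of each $w_j$, $j\in J$, is $V$. For $S_J^-$, the other block features have coefficients at most $D-(1-D)\le0$, and the dummy features have coefficients at most $0$. ∎

In the next two lemmas, the negative class is any class of $M^-$ instances that vanish on $J$.

### 5.2 Two features that rarely fail

**Lemma 3.** For $M^-=M$, there are a set $J$, a classifier $w^*$ supported on $J\cup\{0\}$, and a certificate of value $V$ such that
$$F(w^*)\ge1/10,\qquad F(w^*)-V\ge c\min\{1,\delta^2/\sqrt\nu\}.$$
Moreover, $V=0$ if $\delta\ge C\nu^{1/4}$.

*Proof.* Let $p$ be the power of two in $(\sqrt{\nu/8},\sqrt{\nu/2}]$. Then $p\le1/8$, $pQ$ is an integer, and $\kappa=1/(2\nu)$. Choose distinct blocks $i,j$ uniformly at random, and independent uniform sets $T,T'\subseteq[Q]$ of size $pQ$. Let $J=\{(i,T),(j,T')\}$.

Let $w^*$ have weight $2/5$ on both features and bias $1/5$. Positive instances with $Z=2$ have margin $-1/5$, and all other instances have margin at least $1/5$. Taking $\rho=1/5$ gives
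$$F(w^*)\ge(1-2t)/5,\qquad\text{where } t=\kappa p^2\le1/4.$$

*Extra weight.* Consider a rectangle with $i\in I$ and $j\notin I$. Let $\alpha_1$ be the fraction of rows on which the first feature fails, and $\alpha_2$ the fraction of columns on which the second fails. If both lie in $(0,1/2]$, define $g=1/(4\max\{\alpha_1,\alpha_2\})$ on the entries with $Z=2$. Put $g=0$ everywhere else. On such a rectangle, $g$ has average $\min\{\alpha_1,\alpha_2\}/4$, and its row and column averages are at most $1/4$.

We claim that $\mathbb Eg\ge cp\delta^2$ for some $J$. Fix a rectangle with its uniform distribution. Call a symbol *light* in block $l$ if it has probability at most $Q^{-\delta/12}$ there, and let $\gamma_l$ be the total probability of the light symbols. The entropy of $\omega_l$ is at most $1+(\delta/12+\gamma_l)\log_2Q$. By (2), subadditivity of entropy, and $\log_2Q\ge12/\delta$, we get $\sum_{l\in I}\gamma_l\ge\delta d/6$. The blocks with $\gamma_l\ge\delta/12$ contribute at least $\delta d/12$ to this sum. The same holds for $[d]\setminus I$.

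Suppose that $i\in I$ and $j\notin I$ are such blocks. Over the choice of $T$, the total probability of the light symbols in $T$ has mean $p\gamma_i$. Its variance is at most $Q^{-\delta/12}$, because memberships in $T$ are negatively correlated. Chebyshev's inequality and the choice of $Q$ give $\Pr[\alpha_1<p\gamma_i/2]\le1/4$. Markov's inequality gives $\Pr[\alpha_1>1/2]\le2p\le1/4$. The same bounds hold independently for $\alpha_2$.

So, with probability at least $1/4$, the average of $g$ on the rectangle is at least $p\gamma_i\gamma_j/8$. Averaging over $i,j$ gives at least $(p/32)(\delta/12)^2$. The rectangles cover an eighth of $\Omega$, and the claim follows. Fix such a $J$, so that $\kappa\mathbb Eg\ge c\delta^2/\sqrt\nu$.

*The certificate.* Put $t'=\min\{1/2,\ t+\kappa\mathbb Eg\}$ and
$$\psi=\mathbf 1[Z=2]+\eta g+\theta\,\mathbf 1[Z=1],$$
where $\eta\in[0,1]$ and $\theta\ge0$ are determined by
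$$t+\eta\kappa\mathbb Eg=t',\qquad\kappa\theta p(1-p)=(1-2t')/5.$$
Since $\nu<8p^2$ and $p\le1/8$, we have $\theta\le2\nu/(5p(1-p))<1/2$.

In a rectangle where $g\ne0$, at most half of any row or column has $Z=2$. The average of $\psi$ on that row or column is thus at most $1/2+1/4+1/4=1$. Elsewhere $\psi\le1$. This proves condition 1. Also $\kappa\mathbb E\psi=t'+2(1-2t')/5$, so condition 2 holds with $V=(1-2t')/5$.

Finally, $F(w^*)-V\ge\frac25(t'-t)\ge\frac25\min\{1/4,\kappa\mathbb Eg\}$. If $\delta\ge C\nu^{1/4}$, then $t'=1/2$ and $V=0$. ∎

### 5.3 Many unbiased features

We use the following bound [13, Proposition 7.3.2]. If $k$ is even, $Z\sim\mathrm{Bin}(k,1/2)$, and $u\in[0,k/8]$ is an integer, then
$$\Pr[Z\ge k/2+u]\ge\tfrac1{15}e^{-16u^2/k}.\tag{3}$$

**Lemma 4.** Let $L=\ln(1/\nu)$ and suppose that $\delta\le\nu L$. For some $M^-\in[M,17M]$ depending only on $M,\delta,\nu$, there are a set $J$, a classifier $w^*$ supported on $J\cup\{0\}$, and a certificate of value $V$ with
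$$F(w^*)-V\ge c\,\delta^{3/2}\sqrt L.$$

*Proof.* Put $k=8\lceil100/\delta\rceil$. Since $\nu L^2<1$, we have $k\ge800L$. The set $J$ will consist of $k$ features $(i_j,T_j)$ in distinct blocks, with $|T_j|=Q/2$. For every such choice, $z=(z_j)$ is uniform on $\{0,1\}^k$. Write $\pi_r=\Pr[Z=r]$.

*Step 1: the threshold.* Define
$$\varphi_{s,\theta}=\mathbf 1[Z>s]+\theta\,\mathbf 1[Z=s],\qquad\sigma(s,\theta)=\mathbb E[\varphi_{s,\theta}(3-Z/k)].$$
Let $s$ be the largest integer with $\sigma(s,1/2)\ge2\nu$. As $2\le3-Z/k\le3$,
$$\Pr[Z\ge s]\ge2\nu/3,\qquad\Pr[Z>s]<2\nu,\qquad\Pr[Z>s+1]<\nu.\tag{4}$$
The second inequality gives $s\ge k/2$. The first, with Hoeffding's inequality, gives $s-k/2\le\sqrt{kL}$. So $u=s+2-k/2$ lies in $[0,k/8]$. The third inequality and (3) give
$$u^2\ge\frac k{16}\ln\frac1{15\nu}\ge\frac{kL}{80}.$$
In particular $u\ge4$, and so $2s-k\ge u$. For $r\ge s$ we then have $\pi_{r+1}\le(1-u/k)\pi_r$, whence $\Pr[Z\ge s]\le\pi_sk/u$. Together with $k/2\le s\le5k/8-2$, this yields
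$$\pi_s/2\le\pi_{s+1}\le\pi_s,\qquad\pi_{s+1}\ge c\nu\sqrt{L/k}.\tag{5}$$

By (4) and (5), $\sigma(s,1/2)\le3\Pr[Z\ge s]\le18\nu$. Choose $m=\lceil M\sigma(s,1/2)/\nu\rceil\in[2M,18M]$ and $M^-=m-M$. Then $\kappa\ge1/(18\nu)$. For large $M$ there is $\theta\in[0.5,0.6]$ with $\kappa\sigma(s,\theta)=1$. Put $\varphi=\varphi_{s,\theta}$. By symmetry,
$$\kappa\,\mathbb E[\varphi(1-z_j)]=1-2\kappa\,\mathbb E\varphi=:V_0\qquad(j\in J).\tag{6}$$

Let $w^*$ have weight $2/(3k-s)$ on each feature of $J$ and bias $\rho=(k-s)/(3k-s)$. The negative instances have margin $\rho$, and the positive ones have margin $\rho-2(Z-s)/(3k-s)$. Weight the instances as in Lemma 2, using $\varphi$. Instances with margin below $\rho$ get weight $1/(\nu m)$, and those with margin above $\rho$ get weight $0$. So the weighted mean margin equals $\rho-\frac1{\nu m}\sum_i(\rho-\mu_i)_+$. By (6), it also equals $V_0$. Hence $F(w^*)\ge V_0$.

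*Step 2: extra weight.* In a rectangle, let $f_a$ and $f'_b$ be the fractions of entries with $Z\le s$ in row $a$ and in column $b$. Define
$$g(a,b)=\mathbf 1[Z(a,b)=s+1]\,f_af'_b,$$
and put $g=0$ outside the rectangles. We claim that some $J$ satisfies
$$\bar g:=\mathbb Eg\ge\pi_{s+1}/512.\tag{7}$$

Choose the distinct blocks and the sets $T_j$ uniformly at random. Fix a rectangle, and draw $a,a'\in A$ and $b,b'\in B$ independently and uniformly. The expected average of $g$ on the rectangle is
$$\Pr[Z(a,b)=s+1,\ Z(a',b)\le s,\ Z(a,b')\le s].\tag{8}$$
Let $J_A$ be the set of features in $J$ that distinguish $(a,b)$ from $(a',b)$. Define $J_B$ in the same way with $(a,b')$. These sets are disjoint.

A Hamming ball of radius $\delta d/6$ has at most $2^dQ^{\delta d/6}$ words. By (2), the words $a,a'$ differ in at least $\delta d/6$ blocks, except with probability $2^{-d}$. When they do, each successive feature joins $J_A$ with conditional probability at least $(\delta d/6-k)/(2d)\ge\delta/13$. The same holds for $J_B$. So, with probability at least $1/2$, both sets are nonempty.

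Complementing $T_j$ flips $z_j(a,b)$ and preserves $J_A$ and $J_B$. Thus $z(a,b)$ remains uniform when we condition on these two sets. Suppose that both are nonempty, and let $\mathcal W$ be the event that $z(a,b)$ has a strict majority of ones on each. Then $\Pr[\mathcal W]\ge1/16$. On $\mathcal W$, both $Z(a',b)$ and $Z(a,b')$ are smaller than $Z=Z(a,b)$. The event $\mathcal W$ is increasing, so $\Pr[\mathcal W\mid Z=r]$ is nondecreasing in $r$. By (4),
$$\Pr[\mathcal W\mid Z=s+1]\ge\Pr[\mathcal W,\ Z\le s+1]\ge\tfrac1{16}-\nu\ge\tfrac1{32}.$$
Hence (8) is at least $\pi_{s+1}/64$. The rectangles cover an eighth of $\Omega$, which proves (7). Fix such a $J$.

*Step 3: balancing the features.* Put $g_j=\mathbb E[gz_j]$, so that $\sum_jg_j=(s+1)\bar g$. We construct a function $\chi$, supported on $\{Z=s\}$, with
$$|\chi|\le6,\qquad\mathbb E\chi=\bar g,\qquad\mathbb E[\chi z_j]=g_j-\bar g/k.\tag{9}$$
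Let $c_j=g_j/(s+1)-\bar g/k$. Then $\sum_jc_j=0$ and $\sum_j|c_j|\le2\bar g$. For a failure pattern $\zeta$ of weight $s$, set
$$\chi_1(\zeta)=\frac1{s+1}\sum_{j:\zeta_j=0}\mathbb E[g\mid z=\zeta+\mathbf e_j],\qquad\chi_2(\zeta)=\frac{k(k-1)}{\pi_s\,s(k-s)}\sum_jc_j\zeta_j.$$

Each pattern of weight $s+1$ arises from $s+1$ patterns $\zeta$. So $\mathbb E\chi_1=\bar g$ and $\mathbb E[\chi_1z_j]=sg_j/(s+1)$. Also $0\le\chi_1\le(k-s)/(s+1)\le1$.

Given $Z=s$, the mean of $z_j$ is $s/k$, and the mean of $z_jz_l$ for $l\ne j$ is $s(s-1)/(k(k-1))$. So $\mathbb E\chi_2=0$ and $\mathbb E[\chi_2z_j]=c_j$. Since $|\sum_jc_j\zeta_j|\le\bar g\le\pi_s$ and $k/2\le s\le5k/8$, we have $|\chi_2|\le5$. Thus $\chi=\chi_1+\chi_2$ satisfies (9).

*Step 4: the certificate.* Put $\eta=1/60$ and
$$\psi=\varphi+\eta(g-\chi)+\theta'\,\mathbf 1[Z=s],\qquad\theta'=\frac{\eta\bar g}{(3k-s)\pi_s}.$$
On $\{Z\le s\}$ we have $0\le\psi\le3/4$, and elsewhere $\psi=1+\eta g$. The average of $\psi$ on row $a$ is therefore at most $1-f_a/4+\eta f_a\le1$. The same holds for columns, so condition 1 is satisfied.

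Compare $\psi$ with $\varphi$ using (9). The mean increases by $\theta'\pi_s$, while each $\mathbb E[\psi(1-z_j)]$ changes by
$$-\eta\bar g/k+\theta'\pi_s(1-s/k)=-2\theta'\pi_s.$$
By (6), condition 2 holds with $V=V_0-2\kappa\theta'\pi_s$. By (5) and (7),
$$F(w^*)-V\ge\frac{2\kappa\eta\bar g}{3k}\ge c\,k^{-3/2}\sqrt L\ge c\,\delta^{3/2}\sqrt L.\qquad∎$$

### 5.4 Proof of Theorem 1

The second term in $\Lambda$ is at least the first exactly when $\delta\ge\nu\ln(1/\nu)$. Use Lemma 3 in that case and Lemma 4 otherwise. In both cases $F(w^*)-V\ge c\Lambda$, and $M^-$ does not depend on $G^+$.

For (b), take $S^-_J$ and apply Lemma 2. For (a), take $M^-$ negative instances that vanish on all block features, with dummy features as before. This class does not depend on $J$, and Lemma 2 gives $F_G(w^*)\le V$.

For (c), Lemmas 2 and 3 give $\mathrm{OPT}\ge1/10$ and $\mathrm{OPT}_G\le0$. The feature $(1,\emptyset)$ equals $1$ on both classes. Putting weight $1/2$ on it and on the bias makes all margins zero and attains the value $0$. ∎

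**Remark 1.** The quantifiers in (b) cannot be exchanged. Suppose that an optimal pair $(w,\rho)$ is known and that both classes have NZDDs with at most $N$ edges. Round the $w$-weight of each edge label down to a multiple of $\varepsilon/N$, and split each internal node according to the rounded weight of the prefix. The new diagrams have $O(N^2/\varepsilon)$ edges, and the last edge of a path determines an interval $[\ell,\ell+\varepsilon]$ containing its margin. Put slack $(\rho-\varepsilon-\ell)_+$ on that edge and use the threshold $\rho-\varepsilon$. This is feasible in (1) and has value at least $\mathrm{OPT}-\varepsilon$.

## 6 Construction of accurate NZDDs

We now show that Theorem 1 is tight.

**Theorem 2.** Fix an integer $h\ge2$ and $\nu\in(0,1]$. An NZDD with $N$ edges for a class of $M\ge2$ instances can be replaced, without reference to the other class, by one with
$$O_{h,\nu}\bigl(N^2M^{1-1/(h+1)}\log M\bigr)$$
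edges, so that the following holds. If both classes are treated in this way, then every classifier satisfies
$$F(w)-F_G(w)\le C\Bigl(h^{-3/2}\sqrt{\ln(e/\nu)}+h^{-2}/\sqrt\nu\Bigr).$$

We cut each path into $h+1$ segments and store all but two of them explicitly. The remaining two form a rectangle, and the choice of this pair varies across the class. The next lemma bounds the resulting loss.

### 6.1 The cost of one pair

Let $X_1,\dots,X_h$ be independent random variables with finitely many values, and let $r_i=\max X_i-\min X_i$. The extra cost of covering a hinge by two separate hinges is
$$\mathrm{ex}_{ij}(t)=\inf_x\bigl\{\mathbb E(x-X_i)_++\mathbb E(t-x-X_j)_+\bigr\}-\mathbb E(t-X_i-X_j)_+.$$
Define $\Psi(\tau)=\sqrt\tau+\tau\sqrt{h\ln(e/\tau)}$, with $\Psi(0)=0$. This function is increasing and concave on $[0,1]$, since its second term is $\sqrt h$ times the geometric mean of $\tau$ and $\tau\ln(e/\tau)$.

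**Lemma 5.** Suppose that $\sum_ir_i\le1$. For any real $\rho$, with $\tau=\Pr[\sum_iX_i<\rho]$,
$$\sum_{j<i}\mathbb E\ \mathrm{ex}_{ij}\Bigl(\rho-\sum_{l\ne i,j}X_l\Bigr)\le C\,\Psi(\tau).$$

*Proof.* Assume $r_1\ge\dots\ge r_h$. Write $X_i=q_i(U_i)$, where $q_i$ is the quantile function and the $U_i$ are independent and uniform on $(0,1)$.

*Step 1: reduction to covariances.* Following [10], let $u$ be a point at which $q_i+q_j$ crosses $t$. Choose $x\in[q_i(u-),q_i(u+)]$ with $t-x\in[q_j(u-),q_j(u+)]$, where $q(0-)=-\infty$ and $q(1+)=+\infty$. Then $x-q_i(U)$ and $t-x-q_j(U)$ almost surely do not have opposite signs. So the infimum in $\mathrm{ex}_{ij}(t)$ is at most $\mathbb E(t-q_i(U)-q_j(U))_+$.

Put $S_i=\sum_{l\ne i}X_l$. Using $(y-a)_+=\int\mathbf 1[a\le x<y]\,dx$, we bound the $(i,j)$ term by
$$\mathbb E(\rho-S_i-q_i(U_j))_+-\mathbb E(\rho-S_i-q_i(U_i))_+=\int\mathrm{Cov}\bigl(\mathbf 1[S_i<\rho-x],\ \mathbf 1[U_j\le\Pr[X_i\le x]]\bigr)\,dx.$$
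The integrand vanishes outside an interval of length $r_i$. Sum it over $j<i$, and let $\Gamma_i\ge0$ be the maximum of this sum over $x$. The quantity to be bounded is at most $\sum_ir_i\Gamma_i$.

Ignore the indices with $\Gamma_i=0$. For each other index, fix a maximizing $x$ and put
$$A_i=\{S_i<\rho-x\},\qquad\alpha_i=\Pr[A_i],\qquad u_i=\Pr[X_i\le x].$$
Then $\alpha_i,u_i>0$ and $\Gamma_i=\mathrm{Cov}(\mathbf 1_{A_i},\sum_{j<i}\mathbf 1[U_j\le u_i])$. Let $\mathcal T=\{\sum_lX_l<\rho\}$. The event $A_i$ is independent of $U_i$, and $A_i\cap\{U_i\le u_i\}\subseteq\mathcal T$. Hence
$$\alpha_iu_i\le\mathbb E\bigl[\mathbf 1_{\mathcal T}\mathbf 1[U_i\le u_i]\bigr].\tag{10}$$
In particular, we may assume $\tau>0$. Put $L=\ln(e/\tau)$.

Group the indices into ranges $K\le i<2K$, where $K\le h$ is a power of two. Since $\sum_KKr_K\le2$, it suffices to prove $\frac1K\sum_i\Gamma_i\le C\Psi(\tau)$ within each group. Fix a group and put $\lambda_i=2Ku_i$. The mean of $\sum_{j<i}\mathbf 1[U_j\le u_i]$ is at most $\lambda_i$.

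*Step 2: two standard estimates.* Let $A$ be an event of probability $\alpha>0$, and let $W$ be a sum of independent variables. Jensen's inequality gives $\mathbb E[W\mid A]\le\ell^{-1}\ln(\mathbb Ee^{\ell W}/\alpha)$ for $\ell>0$. If the summands lie in $[0,B]$, take $\ell=1/B$ and use $e^y\le1+2y$ on $[0,1]$ to get
$$\mathbb E[\mathbf 1_AW]\le\alpha\bigl(2\mathbb EW+B\ln(1/\alpha)\bigr).\tag{11}$$
If there are at most $h$ summands, all in $[0,1]$, Hoeffding's lemma and the best choice of $\ell$ give
$$\mathrm{Cov}(\mathbf 1_A,W)\le\alpha\sqrt{h\ln(1/\alpha)}.\tag{12}$$

For $\lambda>0$, apply (11) to $\mathcal T$ and $W=\frac1K\sum_{i:\lambda_i>\lambda}\mathbf 1[U_i\le u_i]/u_i$. Here $\mathbb EW\le1$ and $B=2/\lambda$. By (10),
$$\frac1K\sum_{i:\lambda_i>\lambda}\alpha_i\le\tau(2+2L/\lambda).\tag{13}$$
We also use $\alpha\ln(1/\alpha)\le\alpha L+\tau$, which follows from $\ln(\tau/\alpha)\le\tau/\alpha$.

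*Step 3: three ranges of $\lambda_i$.* Each sum below runs over the indices of the group that lie in the stated range.

First let $\lambda_i\le\tau^{1/4}$. The sum $W=\sum_i\mathbf 1[U_i\le u_i]$ satisfies $\mathbb E\binom W4\le(\mathbb EW)^4\le\tau$. Since $W\le3+\binom W4$, (10) gives $\sum_i\alpha_iu_i\le4\tau$. Two applications of Cauchy–Schwarz yield
$$\frac1K\sum_i\Gamma_i\le\frac1K\sum_i\sqrt{\alpha_i\lambda_i}\le\Bigl(2\sum_i\alpha_iu_i\Bigr)^{1/2}\le\sqrt{8\tau}.$$

Next let $\tau^{1/4}<\lambda_i\le L$. By (11), $\Gamma_i\le3L\alpha_i+\tau$. By (13) with $\lambda=\tau^{1/4}$,
$$\frac1K\sum_i\Gamma_i\le C\tau^{3/4}L^2\le C\sqrt\tau.$$

Finally let $\lambda_i>L$. By (12), $\Gamma_i\le\sqrt{h\alpha_i(\alpha_iL+\tau)}\le\sqrt{hL}\,(\alpha_i+\tau)$. By (13) with $\lambda=L$,
$$\frac1K\sum_i\Gamma_i\le5\tau\sqrt{hL}.$$
Adding the three bounds completes the proof. ∎

### 6.2 Proof of Theorem 2

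*Cells.* Put $R=M^{1/(h+1)}$. Along a path, $\mathrm{suf}$ is nonincreasing and goes from $M$ to $1$. So for each $i\in[h]$, the path has a unique edge $e_i=(u,v)$ with $\mathrm{suf}(u)>M/R^i\ge\mathrm{suf}(v)$. A *cell* $\mathcal C$ is the set of paths with given $e_1,\dots,e_h$. It contains every path through these edges, so it is a product $Y_0\times\dots\times Y_h$. Here $Y_0$ consists of the segments before $e_1$, $Y_h$ of those after $e_h$, and $Y_i$ of those between $e_i$ and $e_{i+1}$. If $e_i=e_{i+1}$, then $Y_i$ contains only the empty segment.

The tail of $e_i$ has at most $R^i$ prefixes, because $\mathrm{pre}\cdot\mathrm{suf}\le M$. The head of $e_{i+1}$ has at most $M/R^{i+1}$ suffixes. Counting paths with their $i$-th segment deleted gives
$$\sum_{\mathcal C}\frac{|\mathcal C|}{|Y_0|}\le\frac{NM}R,\qquad\sum_{\mathcal C}\frac{|\mathcal C|}{|Y_i|}\le\frac{N^2M}R\quad(1\le i\le h).\tag{14}$$

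*Assigning pairs.* Put $H=\binom h2$, $\eta=\nu/h^4$, and $M_0=\eta^{-2}\ln\bigl(2H(M+1)^{N+1}\bigr)$. Call a cell *large* if $|Y_0|\ge M_0$. In a large cell, partition $Y_0$ into sets $Y_0^{ij}$, $1\le j<i\le h$, so that
$$\bigl|\,|Y_0^{ij}\cap Y|-|Y|/H\,\bigr|\le\eta|Y_0|\tag{15}$$
whenever $Y\subseteq Y_0$ is cut out by a halfspace in the edge-incidence vectors. Halfspaces in $\mathbb R^N$ have VC dimension $N+1$, so by Sauer's lemma there are at most $(M+1)^{N+1}$ such sets. By Hoeffding's inequality and a union bound, a uniformly random partition satisfies (15) with positive probability.

*The diagram.* Each path in a cell that is not large becomes a single root–leaf edge. In a large cell, create one node for each pair $j<i$, each $y_0\in Y_0^{ij}$, and each choice of the segments with indices outside $\{0,i,j\}$. This node has an edge from the root for each segment in $Y_i$, carrying the labels of that segment and of all fixed parts of the path. It has an edge to the leaf for each segment in $Y_j$, carrying the labels of that segment.

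The result is an NZDD for the same class. A large cell contributes at most $|\mathcal C|\sum_{i\ge1}1/|Y_i|$ edges, and any other cell at most $M_0|\mathcal C|/|Y_0|$. By (14), the total is at most $(hN^2+M_0N)M/R$, as required.

*The loss.* Fix $w$, and let $\rho$ be the $\lceil\nu m\rceil$-th smallest margin. This $\rho$ attains $F(w)$, and at most $\nu m$ margins lie below it. Give each single-edge instance its exact slack $(\rho-\mu_i)_+$.

For a uniform path in a large cell, the margin is a sum $X_0+\dots+X_h$ of independent variables. Here $X_i$ is the signed weight of segment $i$, and $X_0$ also absorbs the bias and the fixed edges. The heaviest segments lie on a common path and so have disjoint labels. Hence $\sum_ir_i\le1$.

At a node with pair $(i,j)$, let $t$ be $\rho$ minus the fixed part of the margin. Put slacks $(x-X_i)_+$ on its incoming edges and $(t-x-X_j)_+$ on its outgoing edges, with the best $x$. These slacks are feasible in (1). On average over the paths through the node, they exceed the exact slack by $\mathrm{ex}_{ij}(t)$. The average excess in the cell is therefore
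$$\frac1{|Y_0|}\sum_{j<i}\ \sum_{y_0\in Y_0^{ij}}f_{ij}(X_0(y_0)),\qquad f_{ij}(\xi)=\mathbb E\ \mathrm{ex}_{ij}\Bigl(\rho-\xi-\sum_{l\ne0,i,j}X_l\Bigr).\tag{16}$$

The function $\mathrm{ex}_{ij}$ is a difference of two nondecreasing $1$-Lipschitz functions. It vanishes outside $[\min X_i+\min X_j,\ \max X_i+\max X_j]$, an interval of length at most $1$. So $f_{ij}$ is Lipschitz, has bounded support, and satisfies $\int|f_{ij}'|\le1$. Write $f_{ij}(\xi)=-\int f'_{ij}(t)\mathbf 1[\xi\le t]\,dt$, and apply (15) to the sets $\{X_0\le t\}$. Then (16) is at most
$$H\eta+\frac1{H|Y_0|}\sum_{y_0\in Y_0}\sum_{j<i}f_{ij}(X_0(y_0))\ \le\ H\eta+\frac C{H|Y_0|}\sum_{y_0\in Y_0}\Psi(\tau_{y_0}).$$
The last step is Lemma 5, where $\tau_{y_0}$ is the fraction of margins below $\rho$ among the paths of the cell that start with $y_0$.

Now average over both classes, setting $\tau=0$ for the single-edge instances. The mean of $\tau$ is at most $\nu$. Since $\Psi$ is increasing and concave, the total excess is at most $m(H\eta+C\Psi(\nu)/H)$. Dividing by $\nu m$ proves the theorem. ∎

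**Corollary 1.** Fix $0<\nu\le1/32$ and $0<\delta\le1/4$. Consider classes of $M\to\infty$ instances that have NZDDs with $M^{o(1)}$ edges, each compressed without knowledge of the other class. The least worst-case value of $\mathrm{OPT}-\mathrm{OPT}_G$ attainable with at most $M^{1-\delta}$ edges per class is $\Theta(\Lambda(\delta,\nu))$. For $\varepsilon$ below an absolute constant, the supremum of the exponents $\delta$ that allow loss at most $\varepsilon$ is
$$\Theta\Bigl(\min\Bigl\{\frac{\varepsilon^{2/3}}{\ln^{1/3}(1/\nu)},\ \varepsilon^{1/2}\nu^{1/4}\Bigr\}\Bigr).$$
All implied constants are absolute.

*Proof.* The lower bound is Theorem 1(b). For the upper bound, apply Theorem 2 with $h=\lceil1/\delta\rceil-2$. Then $h\ge\max\{2,1/(2\delta)\}$ and $1/(h+1)>\delta$, and the loss never exceeds $2$. The second statement follows by solving $\Lambda(\delta,\nu)=\Theta(\varepsilon)$ for $\delta$. ∎

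## 7 Conclusion

For $\nu\le1/32$, we found the worst-case trade-off between the size of an NZDD and the accuracy of the edge-slack formulation on highly compressible classes. When the classes are compressed separately, a guaranteed loss of $\varepsilon$ at fixed $\nu$ allows a compression factor of $M^{\Theta(\varepsilon^{2/3})}$ and no more, even if the data have diagrams of logarithmic size.

The bounds are asymptotic and the constants are not optimized, so they do not contradict the experiments in [1]. It remains open to extend the lower bound to larger $\nu$, and to find conditions on real data under which small diagrams are provably accurate.
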